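# A short proof of consistency for a kernel-based conditional independence test on functional data

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional independence tests decide which edges are kept when a causal graph is learnt from observations. For function-valued variables, Laumann, von Kügelgen, Park, Schölkopf and Barahona (2023) proposed a test that combines the Hilbert–Schmidt conditional independence criterion (HSCIC) with the conditional permutation test (CPT). Their theorem states that the test is consistent if the regularisation parameter $\lambda_n$ decays more slowly than $n^{-1/2}$. Its proof invokes the universal consistency of conditional mean embeddings and a uniform law of large numbers. We give a proof that needs neither, using instead elementary properties of one $n\times n$ smoothing matrix. It works whenever $\lambda_n\to0$ and $n\lambda_n\to\infty$. A short swapping argument also controls the random permutation threshold, which the original proof replaces by a fixed one.

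## 1 Introduction

Constraint-based causal discovery removes the edge between $X$ and $Y$ when it finds a conditioning variable $Z$ for which $H_0: X\perp\!\!\!\perp Y\mid Z$ is not rejected. True edges can therefore be expected to survive in large samples only if the test is *consistent*, meaning that its power tends to one under every fixed alternative.

Laumann et al. (2023, Theorem 1) state such a guarantee for a test on functional data. Their statistic sums an estimate of the HSCIC over the observed values of $Z$. Their proof first obtains convergence of this estimate at a new point, from a theorem on vector-valued regression. It then returns to the observed points through a uniform law of large numbers.

Here we stay at the observed points throughout. There, kernel ridge regression is multiplication by a symmetric matrix $S$ with eigenvalues in $[0,1]$ and trace at most $1/\lambda$. The trace bound shows that $S$ removes noise. The eigenvalue bound lets us check on a dense set of functions that $S$ preserves signal.

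Section 2 fixes notation and reviews earlier work. Section 3 states the test and the theorem, and Section 4 discusses their scope. The proof is in Appendix A.

The main contribution is Appendices A.1–A.2, where one lemma and one inequality replace the original proof together with the results that it imports. There are two by-products:

- The condition $\sqrt n\,\lambda_n\to\infty$ is weakened to $n\lambda_n\to\infty$.
- The permuted statistics tend to zero under the alternative (Appendix A.3). This step turns convergence of the statistic into consistency of the permutation test itself.

## 2 Background and Related Work

### 2.1 Conditional mean embeddings

Let $(X_i,Y_i,Z_i)_{i=1}^n$ be i.i.d. copies of $(X,Y,Z)$, collected in vectors $\mathbf X,\mathbf Y,\mathbf Z$. The variables may take values in separable Hilbert spaces of functions, or in any spaces on which $(X,Y)$ has a regular conditional distribution given $Z$.

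Let $k_1,k_2,k_3$ be measurable kernels on the three spaces, with separable reproducing kernel Hilbert spaces (RKHSs). Throughout, **the kernels are bounded and $\mathcal H_{k_3}$ is dense in $L^2(\mathbb P_Z)$.** Laumann et al. use these conditions implicitly, since they are among the hypotheses of the result on which their proof rests (Park and Muandet, 2020, Theorem 4.4). Both hold for squared-exponential kernels over functions (Appendix B). We take the kernels to be bounded by $1$, as rescaling them only multiplies the statistic and $\lambda$ by constants.

Write $\varphi(x)=k_1(x,\cdot)$ and $\psi(y)=k_2(y,\cdot)$. The conditional mean embeddings are

$$
\mu_X(z)=\mathbb E[\varphi(X)\mid Z=z],\quad \mu_Y(z)=\mathbb E[\psi(Y)\mid Z=z],\quad \mu_{XY}(z)=\mathbb E[\varphi(X)\otimes\psi(Y)\mid Z=z],
$$

and the criterion of Park and Muandet (2020) is

$$
\mathrm{HSCIC}(z)=\|\mu_{XY}(z)-\mu_X(z)\otimes\mu_Y(z)\|.
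$$

A kernel is *characteristic* if distinct probability measures have distinct mean embeddings.

Park and Muandet prove that ridge estimates of the embeddings converge in $L^2(\mathbb P_Z)$. Huang et al. (2022) prove convergence in averaged squared loss when the embedding has an operator representation. Both require $\sqrt n\,\lambda_n\to\infty$.

The ingredients of our Lemma 1 are classical. Its closest predecessor is the fixed-design bias–variance bound of Shah and Peters (2020), for scalar regression functions in the RKHS. Lundborg et al. (2022) likewise use in-sample ridge errors to test conditional independence of functional data. We combine that calculation with the device of extending from a dense class, familiar from Stone (1977). A three-term bound like our (3) is used by Sutherland (2026, Section 2) for a partitioning estimator with sample splitting.

### 2.2 Permutation tests

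The CPT (Berrett et al., 2020) takes as input the conditional density $q(x\mid z)$ of $X$ given $Z$, with respect to a $\sigma$-finite measure $\nu$ that does not depend on $z$. Writing $\mathbf x_\sigma=(x_{\sigma(1)},\dots,x_{\sigma(n)})$, it returns $\mathbf X'=\mathbf X_\pi$, where

$$
\mathbb P(\pi=\sigma\mid\mathbf X,\mathbf Y,\mathbf Z)=\frac{Q(\mathbf X_\sigma)}{\sum_\tau Q(\mathbf X_\tau)},\qquad Q(\mathbf x)=\prod_{i=1}^n q(x_i\mid Z_i).\tag{1}
$$

A permutation test is consistent if the observed statistic has a positive limit while the permuted statistic tends to zero. This route goes back to Hoeffding (1952), and Rindt et al. (2020) follow it for unconditional kernel independence tests.

For non-uniform permutations, Harchaoui et al. (2020) prove limit theorems for averages under product weights such as (1). Bordino and Berrett (2025) prove consistency of a related two-sample test, whose power they study through pairwise swaps with specially chosen probabilities. Our Lemma 2 also uses weighted swaps. The idea of writing a centred variable as the conditional mean of an antisymmetric function comes from the method of exchangeable pairs (Stein, 1986; Chatterjee, 2007).

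## 3 Methods

### 3.1 The conditional independence test

Let $K=(k_3(Z_i,Z_j))_{i,j\le n}$. Kernel ridge regression on $\mathbf Z$ with parameter $\lambda>0$ maps Hilbert-space-valued responses $u=(u_1,\dots,u_n)$ to the fitted values

$$
(Su)_i=\sum_j S_{ij}u_j,\qquad S=K(K+n\lambda I)^{-1}.
$$

Functions and tensor products act on vectors entry by entry. With $a=\varphi(\mathbf X)$ and $b=\psi(\mathbf Y)$, the average of the estimated HSCIC over the sample is

$$
T_n=\frac1n\sum_{i=1}^n\big\|\big(S(a\otimes b)\big)_i-(Sa)_i\otimes(Sb)_i\big\|.\tag{2}
$$

Laumann et al. use $nT_n$, which gives the same p-value. Let $T_n'$ denote (2) with $a$ replaced by $a'=\varphi(\mathbf X')$. The testing stage of their algorithm is as follows.

> **Algorithm 1.** Input: the sample, $\lambda$, a level $\alpha\in(0,1)$ and a number $M\ge1$ of permutations.
>
> 1. Compute $T_n$.
> 2. Draw $M$ permutations from (1), and compute $T_n'$ for each.
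> 3. Let $p$ be the fraction of these $M$ values that are at least $T_n$.
> 4. Reject $H_0$ if $p<\alpha$.

### 3.2 Consistency

**Theorem 1.** *Let $k_1\otimes k_2$ be characteristic, and let $\lambda=\lambda_n$ satisfy $\lambda_n\to0$ and $n\lambda_n\to\infty$. Suppose that $H_0$ is false.*

1. *$T_n\to\theta:=\mathbb E\,\mathrm{HSCIC}(Z)$ in $L^1$, and $\theta>0$. In particular, $\mathbb P(\sqrt n\,T_n\ge r)\to1$ for every $r>0$.*
2. *$T_n'\to0$ in $L^1$, and Algorithm 1 rejects with probability tending to one, for every $\alpha$ and every sequence $M=M_n\ge1$.*

The proof is given in Appendix A.

Every $\lambda_n$ that decays more slowly than $n^{-1/2}$ satisfies these conditions, so this contains the theorem of Laumann et al. The last assertion of part 1 is the conclusion with which their proof ends. Part 1 does not involve $q$, and part 2 needs no positivity, boundedness or smoothness of $q$.

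## 4 Discussion and Conclusion

The statistic evaluates its regressions only at the points on which they were fitted. Its convergence therefore requires no generalisation theory, and the only probabilistic limit theorem that we use is the ordinary law of large numbers.

The same proof allows $\lambda$ to be selected from the data, provided that it lies in a deterministic interval $[\ell_n,r_n]$ with $r_n\to0$ and $n\ell_n\to\infty$. Indeed, $S_\lambda^2\preceq S_{\ell_n}^2$ and $(I-S_\lambda)^2\preceq(I-S_{r_n})^2$. The noise and bias terms in Lemma 1 are thus bounded by their values at the endpoints.

Like the original theorem, ours concerns fixed kernels and the exact CPT. It does not address an estimated $q$, or the error of a finite Markov chain run used to sample from (1). Some side information such as $q$ is unavoidable: no test has both pointwise asymptotic level and consistency over all distributions with a density (Sutherland, 2026).

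## References

- Berrett, T. B., Wang, Y., Barber, R. F. and Samworth, R. J. (2020). The conditional permutation test for independence while controlling for confounders. *J. R. Stat. Soc. B* 82. arXiv:1807.05405.
- Bordino, A. and Berrett, T. B. (2025). Density ratio permutation tests with connections to distributional shifts and conditional two-sample testing. arXiv:2505.24529.
- Chatterjee, S. (2007). Stein's method for concentration inequalities. *Probab. Theory Related Fields* 138.
- Harchaoui, Z., Liu, L. and Pal, S. (2020). Asymptotics of entropy-regularized optimal transport via chaos decomposition. arXiv:2011.08963.
- Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. *Ann. Math. Statist.* 23.
- Huang, Z., Deb, N. and Sen, B. (2022). Kernel partial correlation coefficient: a measure of conditional dependence. *J. Mach. Learn. Res.* 23. arXiv:2012.14804.
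- Laumann, F., von Kügelgen, J., Park, J., Schölkopf, B. and Barahona, M. (2023). Kernel-based independence tests for causal structure learning on functional data. *Entropy* 25(12), 1597. arXiv:2311.08743.
- Lundborg, A. R., Shah, R. D. and Peters, J. (2022). Conditional independence testing in Hilbert spaces with applications to functional data analysis. *J. R. Stat. Soc. B* 84. arXiv:2101.07108.
- Park, J. and Muandet, K. (2020). A measure-theoretic approach to kernel conditional mean embeddings. *NeurIPS* 33. arXiv:2002.03689.
- Rindt, D., Sejdinovic, D. and Steinsaltz, D. (2020). Consistency of permutation tests for HSIC and dHSIC. arXiv:2005.06573.
- Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* 48. arXiv:1804.07203.
- Stein, C. (1986). *Approximate Computation of Expectations.* Institute of Mathematical Statistics.
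- Stone, C. J. (1977). Consistent nonparametric regression. *Ann. Statist.* 5.
- Sutherland, D. J. (2026). Conditional independence is not (quite) pointwise testable. arXiv:2609.24221.
- Wynne, G. and Duncan, A. B. (2022). A kernel two-sample test for functional data. *J. Mach. Learn. Res.* 23.
- Ziegel, J., Ginsbourger, D. and Dümbgen, L. (2024). Characteristic kernels on Hilbert spaces, Banach spaces, and on sets of measures. *Bernoulli* 30.

## Appendix A: Proof of Theorem 1

For a random vector $u$ with entries in a separable Hilbert space $\mathcal H$, define the norm

$$
\|u\|_n=\Big(\frac1n\sum_{i=1}^n\mathbb E\|u_i\|^2\Big)^{1/2}.
$$

### A.1 The smoothing matrix

**Lemma 1.** *Let $\lambda\to0$ and $n\lambda\to\infty$.*

*(a) If $\|\xi_i\|\le2$ and $\mathbb E[\langle\xi_i,\xi_j\rangle\mid\mathbf Z]=0$ for $i\ne j$, then $\|S\xi\|_n^2\le4/(n\lambda)$.*

*(b) If the pairs $(U_i,Z_i)$ are i.i.d. from a fixed law, $\|U_i\|\le1$ and $f(z)=\mathbb E[U_1\mid Z_1=z]$, then $\|SU-f(\mathbf Z)\|_n\to0$.*

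*Proof.* The matrix $S$ is symmetric with eigenvalues $t/(t+n\lambda)$, where $t\ge0$ runs over the eigenvalues of $K$. Hence $S$ and $I-S$ are contractions for $\|\cdot\|_n$, and

$$
\operatorname{tr}S^2\le\operatorname{tr}S\le\frac{\operatorname{tr}K}{n\lambda}\le\frac1\lambda.
$$

(a) Conditioning on $\mathbf Z$ removes the cross terms, so $\|S\xi\|_n^2=\frac1n\mathbb E\sum_i(S^2)_{ii}\|\xi_i\|^2\le4/(n\lambda)$.

(b) Part (a) applies to $\xi=U-f(\mathbf Z)$, so it remains to show that $\|(I-S)f(\mathbf Z)\|_n\to0$. This expression is a seminorm in $f$, bounded for all $n$ by the norm of $L^2(\mathbb P_Z;\mathcal H)$. It therefore suffices to treat $f=h(\cdot)v$ with $h\in\mathcal H_{k_3}$ and $v\in\mathcal H$, since such functions span a dense subspace.

The vector $Sh(\mathbf Z)$ consists of the fitted values of the minimiser over $g\in\mathcal H_{k_3}$ of

$$
\frac1n\sum_i\big(g(Z_i)-h(Z_i)\big)^2+\lambda\|g\|_{\mathcal H_{k_3}}^2.
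$$

Comparing the minimiser with $g=h$ gives $\|(I-S)h(\mathbf Z)\|_n^2\le\lambda\|h\|_{\mathcal H_{k_3}}^2\to0$. ∎

### A.2 The observed statistic

*Proof of part 1.* Put $\bar a=\mu_X(\mathbf Z)$ and $\bar b=\mu_Y(\mathbf Z)$. Then

$$
Sa\otimes Sb-\bar a\otimes\bar b=(Sa-\bar a)\otimes Sb+\bar a\otimes(Sb-\bar b),
$$

where $\|Sb\|_n\le1$ and $\|\bar a\|_n\le1$. For any bounded measurable $g$, the triangle and Cauchy–Schwarz inequalities give

$$
\mathbb E\Big|T_n-\frac1n\sum_i\|g(Z_i)-\bar a_i\otimes\bar b_i\|\Big|
\le\|S(a\otimes b)-g(\mathbf Z)\|_n+\|Sa-\bar a\|_n+\|Sb-\bar b\|_n.\tag{3}
$$

Take $g=\mu_{XY}$. All three terms on the right tend to zero by Lemma 1(b). The average on the left is $\frac1n\sum_i\mathrm{HSCIC}(Z_i)$, which tends to $\theta$ in $L^1$ by the law of large numbers.

If $\theta=0$, then $\mathbb P_{XY\mid z}$ and $\mathbb P_{X\mid z}\otimes\mathbb P_{Y\mid z}$ have the same mean embedding for almost every $z$. As $k_1\otimes k_2$ is characteristic, they coincide and $H_0$ holds. Thus $\theta>0$. ∎

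### A.3 The permuted statistic

We reveal the permutation one entry at a time, starting from the last. Let $\mathcal F_i$ be generated by $\mathbf X,\mathbf Y,\mathbf Z$ and $\pi(i+1),\dots,\pi(n)$, and put $m_i=\mathbb E[a_i'\mid\mathcal F_i]$.

**Lemma 2.** *(a) $(\mathbf X',\mathbf Z)$ has the same law as $(\mathbf X,\mathbf Z)$. (b) $\|m-\bar a\|_n\to0$.*

*Proof.* (a) By (1), the conditional density of $\mathbf X'$ given $\mathbf Z$ is

$$
\sum_\sigma Q(\mathbf x_{\sigma^{-1}})\frac{Q(\mathbf x)}{\sum_\tau Q(\mathbf x_\tau)}=Q(\mathbf x),
$$

with the convention $0/0=0$.

(b) We approximate $a_i'-\bar a_i$ by an average of terms that cancel under a swap. Define

$$
c(x,\tilde x)=\mathbb E\big[q(x\mid Z)\,q(\tilde x\mid Z)\big],\qquad
w(x,z;\tilde x,\tilde z)=\frac{q(\tilde x\mid z)\,q(x\mid\tilde z)}{c(x,\tilde x)},
$$

with $w=0$ when $c\in\{0,\infty\}$. For $j<i$, set

$$
D_{ij}=w(X_i',Z_i;X_j',Z_j)\,(a_i'-a_j').
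$$

*Averaging.* The function $c$ is the joint density of two copies of $X$ drawn independently given $Z$, so it is almost surely positive and finite at such a pair. Hence, for $\mathbb P_{XZ}$-almost every $(x,z)$,

$$
\int w(x,z;\tilde x,\tilde z)\,q(\tilde x\mid\tilde z)\,\mathbb P_Z(d\tilde z)=q(\tilde x\mid z)\qquad\text{for $\nu$-almost every }\tilde x.
$$

By this identity and (a), conditionally on $(X_i',Z_i)$ the variables $D_{ij}$, $j<i$, are i.i.d. with expected norm at most $2$ and with mean

$$
\int\big(a_i'-\varphi(\tilde x)\big)\,q(\tilde x\mid Z_i)\,\nu(d\tilde x)=a_i'-\bar a_i.
$$

The $L^1$ law of large numbers in a separable Hilbert space, applied conditionally, and dominated convergence with bound $4$ give

$$
\delta_i:=\mathbb E\Big\|\frac1{i-1}\sum_{j<i}D_{ij}-(a_i'-\bar a_i)\Big\|\longrightarrow0\qquad(i\to\infty).\tag{4}
$$

By (a), $\delta_i$ does not depend on $n\ge i$.

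*Cancellation.* Given $\mathcal F_i$, the law of $\pi$ has weights proportional to $Q(\mathbf X_\sigma)$ on the permutations $\sigma$ with the prescribed values at $i+1,\dots,n$. For $j<i$, this set is closed under swapping $\sigma(i)$ and $\sigma(j)$. Write $x=X_{\sigma(i)}$ and $\tilde x=X_{\sigma(j)}$. Up to factors unchanged by the swap, the contribution of $\sigma$ to $\mathbb E[D_{ij}\mid\mathcal F_i]$ is

$$
q(x\mid Z_i)\,q(\tilde x\mid Z_j)\,q(\tilde x\mid Z_i)\,q(x\mid Z_j)\,\big(\varphi(x)-\varphi(\tilde x)\big).
$$

The swap reverses its sign, so $\mathbb E[D_{ij}\mid\mathcal F_i]=0$.

Conditioning on $\mathcal F_i$ inside the norm in (4), Jensen's inequality now gives $\mathbb E\|m_i-\bar a_i\|\le\delta_i$. Since $\|m_i-\bar a_i\|\le2$,

$$
\|m-\bar a\|_n^2\le\frac2n\Big(2+\sum_{i=2}^n\delta_i\Big)\longrightarrow0.\qquad∎
$$

*Proof of part 2.* Decompose

$$
a'\otimes b=\xi+(m-\bar a)\otimes b+\bar a\otimes b,\qquad \xi=(a'-m)\otimes b.
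$$

We have $\|\xi_i\|\le2$ and $\mathbb E[\xi_i\mid\mathcal F_i]=0$, while $\mathbf Z$ and the $\xi_j$ with $j>i$ are $\mathcal F_i$-measurable. So Lemma 1(a) applies to $\xi$. As $S$ is a contraction,

$$
\|S(a'\otimes b)-\bar a\otimes\bar b\|_n\le\frac2{\sqrt{n\lambda}}+\|m-\bar a\|_n+\|S(\bar a\otimes b)-\bar a\otimes\bar b\|_n.
$$

The right side tends to zero by Lemma 2(b), and by Lemma 1(b) with $U_i=\mu_X(Z_i)\otimes\psi(Y_i)$. By Lemma 2(a), Lemma 1(b) also gives $\|Sa'-\bar a\|_n\to0$.

Inequality (3) holds equally with $a',T_n'$ in place of $a,T_n$. Taking $g=\mu_X\otimes\mu_Y$ yields $\mathbb E\,T_n'\to0$. Finally, $T_n\to\theta>0$ in probability, so Markov's inequality gives

$$
\mathbb P(p\ge\alpha)\le\frac{\mathbb E\,p}{\alpha}=\frac{\mathbb P(T_n'\ge T_n)}{\alpha}\longrightarrow0.\qquad∎
$$

## Appendix B: The kernel on the conditioning variable

This appendix is not needed for the proof. It explains the density condition of Section 2.1.

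**The condition holds for squared-exponential kernels over functions.** This is known (see Wynne and Duncan, 2022; Ziegel et al., 2024), and we recall an argument. Let $k_3(z,z')=\exp(-\|z-z'\|^2/(2s^2))$ on a separable Hilbert space, and let $f\in L^2(\mathbb P_Z)$ be orthogonal to every $k_3(v,\cdot)$. The finite signed measure

$$
\rho(dz)=f(z)\,e^{-\|z\|^2/(2s^2)}\,\mathbb P_Z(dz)
$$

then satisfies $\int e^{t\langle v,z\rangle}\rho(dz)=0$ for all $v$ and all real $t$. The Gaussian factor makes this integral an entire function of $t$, so it also vanishes at $t=\sqrt{-1}$. The Fourier transform of $\rho$ is therefore zero, which gives $\rho=0$ and $f=0$.

**Some condition on $k_3$ is necessary.** Let $X$ and $Z$ be independent uniform signs, let $Y=XZ$, and let $k_3$ be constant. Then $H_0$ is false. However, the statistic ignores $\mathbf Z$, the law (1) is uniform, and $X$ is independent of $Y$. So $T_n$ and $T_n'$ are exchangeable, and with $M=1$ the power is at most $1/2$ for every $n$.
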